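# Remote State Estimation from Raw Measurements in General Position: Every $m$-th Lyapunov Exponent Sets the Small-Noise Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor measures $m$ noisy outputs of a smooth unstable or chaotic system and forwards some of these raw measurements to an estimator. This paper determines the least communication rate that keeps the root mean square error below $\delta=\sigma^\alpha$, $0<\alpha<1$, as the level $\sigma$ of the Gaussian noises tends to zero. Suppose that Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$ exist along the noisy trajectory with $\lambda_1>0$, that the output is in general position, and that the system is uniformly observable. Then the least rate is
$$\frac{\lambda_1^++\lambda_{m+1}^++\lambda_{2m+1}^++\cdots+o(1)}{\ln(\delta/\sigma)}.$$
The lower bound covers all causal schedulers, including those that see the true state and signal through timing. It is attained by a trigger on the spread of the posterior and, for linear systems, by the posterior-based stochastic trigger of Hu, Chen, Wang and Yu. General position is proved for almost every linear system. On the torus, when the exponents exist, it is proved along $\sigma=2^{-j}$ for almost every trigonometric perturbation of the output map. A nonlinear example with $\alpha>1/2$ shows that data-independent schedules can be worse by an arbitrarily large factor.

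## I. Introduction

Event-triggered estimation saves communication by sending only selected measurements. The selection may use the size of the innovation [2], the error variance [3], or a randomized rule that keeps the posterior Gaussian [4]. Hu, Chen, Wang and Yu [1] proposed a stochastic event-triggered (SET) mechanism that judges a measurement by its effect on the posterior. They derived the exact estimator, bounded its error and its rate, and compared it with other triggers by simulation. Two questions remain. How few raw measurements can any scheduler get by with? Does a posterior-based rule reach that limit?

The corresponding limit is well understood when the sensor may encode its data. The required bit rate is governed by an entropy, which for a linear system is $\mathcal H=\sum_i\lambda_i^+$ [5]–[7]. Related information requirements on the sensing itself are studied in [8], and the information carried by transmission times in [9]. For raw measurements, the closest results concern random packet losses in linear systems. There the critical loss probability depends on the largest eigenvalue unless the system is degenerate, and the proofs estimate sampled observability matrices [10], [11]. Noise amplification in the reconstruction of chaotic states is analyzed in [12]. These works do not determine the least rate of scheduled raw samples.

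Two simple estimates suggest themselves. Put $L=\ln(\delta/\sigma)$. The fastest mode carries noise of size $\sigma$ to size $\delta$ in $L/\lambda_1$ steps, which suggests the rate $\lambda_1/L$. One sample holds about $mL$ nats, which suggests $\mathcal H/(mL)$. In general the true rate exceeds both. The contributions of this paper are as follows.

1. For outputs in general position, every causal scheduler needs rate at least $(\Lambda-o(1))/L$, where $\Lambda=\lambda_1^++\lambda_{m+1}^++\cdots$. This holds for linear and nonlinear systems (Theorem 1).
2. For linear systems in general position, the mechanism of [1] attains this rate with a suitable multiple of any weight matrix (Theorem 2). For nonlinear systems that are also uniformly observable, a trigger on the posterior spread attains it (Theorem 3).
3. General position is shown to be typical for linear systems and for systems on the torus (Theorem 4). It cannot be dropped (Section IV-A).

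**Notations:** $x^+=\max\{x,0\}$, and $s_i(\cdot)$ is the $i$-th largest singular value. Matrix inequalities are in the positive semidefinite order. On $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, $\|x-y\|$ is the flat distance. Limits are taken as $\sigma\to0$, and inequalities are asserted for small $\sigma$. Implied constants may depend on the system and on fixed parameters, but not on $\sigma$ or on time.

## II. Problem Formulation

### A. System Description

Consider
$$x_k=f(x_{k-1})+\sigma w_k,\qquad z_k=c(x_k)+\sigma v_k,\tag{1}$$
where $x_k$ lies in $\mathbb R^n$ or $\mathbb T^n$ and $z_k\in\mathbb R^m$. The noises are independent, white and Gaussian with covariances $Q>0$ and $R>0$. The initial state is Gaussian with covariance $\sigma^2P_0$ and is independent of them. On the torus, states are reduced modulo $\mathbb Z^n$. The maps $f$ and $c$ are $C^2$ with bounded first and second derivatives, and $Df$ has a bounded inverse. The linear case is $f(x)=Ax$, $c(x)=Cx$ on $\mathbb R^n$.

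Write $\varsigma_k=1$ if $z_k$ is transmitted and $\varsigma_k=0$ otherwise. A *causal scheduler* chooses $\varsigma_k$ as any function of $x_{0:k}$, $z_{1:k}$ and an independent random seed $\mathcal U$. The estimate $\hat x_k$ is any function of $\mathcal U$ and $\mathcal I_{1:k}=\{\varsigma_j,\varsigma_jz_j\}_{j\le k}$. The rate and the error are
$$r=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,\varsigma_k,\qquad \mathcal E=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|x_k-\hat x_k\|^2 .$$
Fix $0<\alpha<1$, and put $\delta=\sigma^\alpha$ and $L=\ln(\delta/\sigma)$. Let $r^*$ be the infimum of $r$ over all schedulers and estimators with $\mathcal E\le\delta^2$.

### B. Lyapunov Exponents and General Position

A *window* is a set of consecutive times. A property of windows holds *with high probability* (whp) if its failure probability tends to zero when we first take the upper limit over late windows and then let $\sigma\to0$. Write $\Phi_{t,s}=Df(x_{t-1})\cdots Df(x_s)$.

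**Assumption 1:** There are $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_1>0$ such that, for all $W,\eta>0$ and $N=\lfloor WL\rfloor$, whp
$$|\ln s_i(\Phi_{a+N,a})-N\lambda_i|\le\eta L,\qquad i=1,\dots,n.$$

Set $\lambda_i^+=0$ for $i>n$, and define
$$q=\lceil n/m\rceil,\qquad \Lambda=\sum_{j=0}^{q-1}\lambda_{jm+1}^+,\qquad \Theta=\mathrm{diag}\{e^{\lambda_1},\dots,e^{\lambda_n}\}.$$

**Remark 1:** Assumption 1 holds for every invertible $A$ with spectral radius above one. On the torus it holds if the stationary law of (1) converges weakly to an $f$-ergodic measure with $\lambda_1>0$, and the Lyapunov exponents of (1) converge to those of that measure. To see this, put $S_N=N^{-1}\sum_{j\le i}\ln s_j(\Phi_{N,0})-\sum_{j\le i}\lambda_j$ under the stationary law. Subadditivity gives $\mathbb ES_N\ge-o(1)$ and $\mathbb ES_N^+\le\mathbb ES_{N_0}^++O(N_0/N)$. For large fixed $N_0$ the right side is small, by weak convergence and Kingman's theorem. Hence $\mathbb E|S_N|\to0$.

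A path $(x_s)$ on a window is *$\eta$-tempered* if there are matrices $T_s$ with
$$Df(x_s)T_s=T_{s+1}\Theta,\qquad \|T_s\|,\ \|T_s^{-1}\|\le e^{\eta L}.\tag{2}$$
Put $M_t=Dc(x_t)T_t$. When samples taken at times $t_1>t_2>\cdots$ are stacked, entry $h$ of the stack is component $l(h)=h-(j(h)-1)m$ of sample $j(h)=\lceil h/m\rceil$. For $o\in\{0,1\}$ and $1\le p\le n-o$, define
$$\Delta=\mathrm{Det}\Big[(M_{t_{j(h)}})_{l(h),\,o+h'}\;e^{\lambda_{o+h'}(t_{j(h)}-t_{j(h')})}\Big]_{h,h'=1}^{p}.\tag{3}$$
This is a minor of the sampled observability matrix, divided by the largest size that the exponents allow. The path is *$\eta$-regular* if the $T_s$ in (2) can be chosen so that $|\Delta|\ge e^{-\eta L}$ for all $o$, $p$ and all sample times in the window. Both properties pass to subwindows.

**Assumption 2 (general position):** For all $W,\eta>0$, the trajectory is whp $\eta$-regular on windows of length $WL$.

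**Assumption 3 (uniform observability):** There are $\nu$ and $K_o$ such that, for all $x,x'$,
$$\|x-x'\|\le K_o\sum_{j=0}^{\nu-1}\|c(f^j(x))-c(f^j(x'))\|.$$

If the assumptions hold only along a sequence $\sigma\to0$, the results below hold along that sequence.

### C. Posterior-Based Mechanisms

*The SET mechanism of [1].* In the linear case, let $\varepsilon_k$ be the innovation, $S_k=CP_{k|k-1}C^T+\sigma^2R$ its covariance, and $K_k=P_{k|k-1}C^TS_k^{-1}$. For a weight $\Gamma>0$, put
$$P^1_{k|k}=(I-K_kC)P_{k|k-1},\qquad P^0_{k|k}=P^1_{k|k}+K_k(S_k^{-1}+K_k^T\Gamma K_k)^{-1}K_k^T.\tag{4}$$
The sensor stays silent with probability
$$\exp\{-\tfrac12(\varepsilon_k^TK_k^T\Gamma K_k\varepsilon_k+\varrho_k)\}.\tag{5}$$
Here $\varrho_k$ is the covariance part of the squared $\Gamma$-weighted Wasserstein distance between the two possible posteriors. It satisfies $0\le\varrho_k\le\mathrm{Tr}(\Gamma(P^0_{k|k}+P^1_{k|k}))$. By [1, Theorem 1], the exact posterior is Gaussian with covariance $P_{k|k}=P^{\varsigma_k}_{k|k}$.

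*The spread trigger.* For nonlinear systems we use a set-membership posterior in the sense of [13]. Divide time into epochs of length $\lceil L^2\rceil$. For each epoch, with first slot $k_0$, the $\nu$ slots ending at $k_0$ are transmitted.

For $k$ in this epoch, call a path on $[k_0-\nu+1,k]$ *consistent* if its process residuals, and its output residuals at transmitted slots, have norm at most $\sigma L^2$. Let $\mathcal S_k$ be the set of endpoints of consistent paths. Let $\mathcal S_k^-$ be the same set computed without $z_k$. At a slot whose transmission is not forced, the rule is
$$\varsigma_k=1\iff \mathrm{diam}\,\mathcal S_k^->\delta/K_1,\tag{6}$$
where $K_1$ is a large constant. After every $W$-th firing of (6), the next $\nu$ slots are also forced.

The estimate is a point of $\mathcal S_k$. If $\mathcal S_k$ is empty, it is the current point of the noise-free orbit that best fits the $\nu$ samples ending at $k_0$. Everything is transmitted during the first epoch, which does not affect $r$ or $\mathcal E$.

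The problems to be solved are:

- to bound $r^*$ from below;
- to find the rates of the mechanisms (5) and (6);
- to show that Assumption 2 is typical.

## III. Main Results

Three lemmas are needed, and their proofs are in the Appendix. Lemma 1 is a finite-time form of Kaimanovich's regularity criterion [14]. Lemma 2 adapts the weighted-norm method for exponential dichotomies [15], with a weight whose slope changes at every sample.

**Lemma 1:** Under Assumption 1, for all $W,\eta>0$, the trajectory is whp $\eta$-tempered on windows of length $WL$.

Fix times $a\le t_b<\dots<t_1\le k$. Let $N(s)$ be the number of $t_j$ in $(s,k]$, and define
$$\mu_s=\lambda_{mN(s)+1},\qquad \omega_a=1,\qquad \omega_{s+1}=e^{\mu_s}\omega_s\quad(a\le s<k).\tag{7}$$
The slope $\mu_s$ is nondecreasing in $s$. For a sequence $e=(e_a,\dots,e_k)$ in $\mathbb R^n$, let $\mathcal Le$ consist of all residuals $e_{s+1}-Df(x_s)e_s$, together with one of the following lists.

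- **Case (i), $b=q$ and $a=t_q$:** the first $n$ entries of the stacked outputs $Dc(x_{t_j})e_{t_j}$.
- **Case (ii), $bm<n$:** all $bm$ entries of the stacked outputs, the first coordinate of $T_k^{-1}e_k$, and coordinates $bm+2,\dots,n$ of $T_a^{-1}e_a$.

In both cases $\mathcal L$ is a square linear map. The norm $\|\cdot\|_\omega$ of $e$ or of $\mathcal Le$ is the largest norm of an item after division by $\omega$ at its time. The time of a residual is $s+1$. Put $B=e^{(n+4)\eta L}$.

**Lemma 2:** If the path is $\eta$-regular on $[a,k]$ and $k-a\le WL$, then $\|e\|_\omega\le B\|\mathcal Le\|_\omega$ in both cases. If $b=0$, it suffices that the path be $\eta$-tempered.

**Lemma 3:** Let Assumptions 1 and 2 hold. Fix $W,\gamma>0$ and $0<\eta<\gamma/(2n+8)$. Each window of length $WL$ has an event $G$, holding whp, with the following property. Fix times in the window as in case (ii), with $\lambda_{bm+1}>0$ and $\ell:=\sigma\omega_k\le e^{-\gamma L}$. Then, for all $\rho>0$,
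$$\Pr(G\cap\{\|x_k-\xi\|\le\rho\})\le B^2\rho/\ell\tag{8}$$
in each of two situations:

- $\xi$ is a function of $\mathcal U$, $x_{0:a-1}$, $z_{1:a-1}$ and $z_{t_1},\dots,z_{t_b}$;
- $\xi=x_s$ for a fixed $s\in[a,k]$ with $\omega_s/\omega_k\le B^{-2}$.

If only $b=0$ is considered, Assumption 1 suffices.

### A. Lower Bound for All Schedulers

**Theorem 1:** Under Assumptions 1 and 2, $\liminf_{\sigma\to0}Lr^*\ge\Lambda$.

**Proof:** Take any scheduler and estimator with $\mathcal E\le\delta^2$. Write $\delta=e^{-\beta L}$ and fix $0<\epsilon<\beta/2$. For a time $k$, let $N(s)$ count the actual transmissions in $(s,k]$, and put
$$E_k=\sum_{s=0}^{k-1}\lambda^+_{mN(s)+1}.$$
Call $k$ *starved* if $E_k\ge(1+\epsilon)L$.

First, we show that starved times are rare. For a starved $k$, let $s_0$ be the largest index such that the part of the sum from $s_0$ onward is at least $(1+\epsilon)L$. Put $a=s_0+1$, and let $t_1>\dots>t_b$ be the transmission times in $[a,k]$.

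The summands are nondecreasing in $s$, and the one at $s_0$ is positive. Hence $bm<n$, $\lambda_{bm+1}>0$, and $k-a\le WL$ for a constant $W$. Also
$$\delta e^{\epsilon L-\lambda_1}\le\ell=\sigma\omega_k\le\delta e^{\epsilon L}\le e^{-\beta L/2}.$$

The tuple $(a,t_1,\dots,t_b)$ has $O(L^n)$ possible values. On the event that it takes a given value, causality shows that $\hat x_k$ equals a fixed function of the variables allowed in Lemma 3. Take $\rho=\delta e^{\epsilon L/2}$ and sum (8) over all values:
$$\Pr(k\text{ starved},\ \|x_k-\hat x_k\|\le\rho)\le\Pr(G^c)+O(L^n)B^2e^{-\epsilon L/2}.$$
For small $\eta$ and late $k$ this is $o(1)$. By Markov's inequality, the long-run average of $\Pr(\|x_k-\hat x_k\|>\rho)$ is at most $e^{-\epsilon L}$. So the expected long-run fraction of starved times is $o(1)$, uniformly over schedulers.

Next, we count transmissions. Let $\tau_1<\dots<\tau_{N_T}$ be the transmission times up to $T$. Put $\tau_i=0$ for $i\le0$ and $\tau_i=T+1$ for $i>N_T$, and define
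$$F_i=\sum_{j=0}^{q-1}\lambda^+_{jm+1}(\tau_{i-j}-\tau_{i-j-1}).\tag{9}$$
Each gap occurs once with each weight, so $\sum_{i=1}^{N_T+q}F_i=\Lambda(T+1)$.

Let $k<\tau_i$. If $\tau_{i-j-1}\le s<\tau_{i-j}$, then $(s,k]$ contains at most $j$ transmissions. Therefore $E_k\ge F_i-\lambda_1(\tau_i-k)$. With $X_i=(F_i-(1+\epsilon)L)^+$, the $\lfloor X_i/\lambda_1\rfloor$ times just before $\tau_i$ are thus starved.

These times lie in $[\tau_{i-q},\tau_i)$, because $F_i\le\lambda_1(\tau_i-\tau_{i-q})$. Each time belongs to at most $q$ such intervals. It follows that
$$\Lambda(T+1)\le(N_T+q)\big((1+\epsilon)L+\lambda_1\big)+q\lambda_1\,\#\{\text{starved }k\le T\}.$$
Taking expectations and letting $T\to\infty$ gives $\Lambda\le r((1+\epsilon)L+\lambda_1)+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

**Remark 2:** Silence and timing enter the proof only through the $O(L^n)$ possible patterns. They can gain a power of $L$, while the unresolved uncertainty is exponential in $L$.

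### B. Performance Analysis

Fix $0<\epsilon<1$ and $W$. Call transmission $i>q$ *premature* if $\tau_i-\tau_{i-q}\le WL$ and $F_i<(1-\epsilon)L$. Let $N_T^{\rm pre}$ count the premature transmissions up to $T$. Since $\sum_{i\le N_T}F_i\le\Lambda T$ and $\sum_{i\le N_T}(\tau_i-\tau_{i-q})\le qT$,
$$N_T\le q+N_T^{\rm pre}+\frac{qT}{WL}+\frac{\Lambda T}{(1-\epsilon)L}.\tag{10}$$
In case (i) with $k=\tau_i$ and $t_j=\tau_{i-j}$, the monotonicity of $\mu_s$ gives
$$\omega_k/\min_s\omega_s=e^{F_i}.\tag{11}$$

**Theorem 2:** Let (1) be linear and detectable, and let Assumptions 1 and 2 hold. For every $\Gamma_0>0$ and every sufficiently large constant $K_2$, the mechanism (5) with $\Gamma=K_2\Gamma_0/\delta^2$ satisfies $\mathrm{Tr}(P_{k|k})\le\delta^2$ at every time and on every realization. Moreover,
$$\lim_{\sigma\to0}Lr=\lim_{\sigma\to0}Lr^*=\Lambda.$$

**Proof:** With $Y=\Gamma^{1/2}K_k$ one has $Y(S_k^{-1}+Y^TY)^{-1}Y^T\le I$. Hence (4) gives $P_{k|k}\le P^1_{k|k}+\Gamma^{-1}$. Choose $K$ such that $(I-KC)A$ is stable. Since the Kalman gain is optimal,
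$$P_{k|k}\le(I-KC)(AP_{k-1|k-1}A^T+\sigma^2Q)(I-KC)^T+\sigma^2KRK^T+\Gamma^{-1}.$$
Thus $\mathrm{Tr}(P_{k|k})=O(\sigma^2+\delta^2/K_2)$, with a constant independent of $K_2$. This proves the error bound.

By (5) and $1-e^{-x}\le x$,
$$\Pr(\varsigma_k=1\mid\mathcal I_{1:k-1})\le\tfrac12\mathrm{Tr}(\Gamma(P_{k|k-1}-P^1_{k|k}))+\tfrac12\varrho_k\le\mathrm{Tr}(\Gamma P_{k|k-1}),\tag{12}$$
where the last step uses $P^0_{k|k}\le P_{k|k-1}$. Because silence never increases the covariance and the Riccati maps are monotone, $P_{k|k-1}$ is at most the covariance of an ordinary Kalman predictor whose fixed sampling times are the past transmission times.

Suppose that a transmission at $k$ would be premature. This is decided by $\mathcal I_{1:k-1}$. For a linear system, regularity does not depend on the path, so Lemma 2 applies to the last $q$ sampling times.

In the problem with these times fixed, estimate the path by applying $\mathcal L^{-1}$ to zero residuals and the received outputs. The error path is $\mathcal L^{-1}$ applied to the noises. By Lemma 2 and (11), its final value is at most $B\sigma e^{(1-\epsilon)L}$ times the largest of $O(L)$ noise norms. Therefore
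$$\mathrm{Tr}(P_{k|k-1})\le O(L)B^2\delta^2e^{-2\epsilon L}.$$

For small $\eta$, (12) now shows that premature transmissions have rate $o(1/L)$. Then (10) gives $\limsup Lr\le q/W+\Lambda/(1-\epsilon)$. The mechanism depends on neither $W$ nor $\epsilon$, so $\limsup Lr\le\Lambda$. Theorem 1 gives the reverse inequality. $\square$

**Remark 3:** A linear system is invariant under rescaling, so only $\delta/\sigma$ matters. For fixed noise, Theorem 2 says that the least mean square error at rate $r\to0$ is $\exp\{(2\Lambda+o(1))/r\}$. It also says that (5) with $\Gamma=\gamma\Gamma_0$ has rate $(2\Lambda+o(1))/\ln(1/\gamma)$ as $\gamma\to0$.

**Theorem 3:** Let Assumptions 1–3 hold. For large $K_1$ and every integer $W>\nu$, the spread trigger satisfies $\mathcal E\le\delta^2$ and
$$\limsup_{\sigma\to0}Lr\le\frac{\Lambda+q/W}{1-\nu/W}.$$
Consequently,
$$r^*=\frac{\lambda_1^++\lambda_{m+1}^++\lambda_{2m+1}^++\cdots+o(1)}{\ln(\delta/\sigma)}.\tag{13}$$

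**Proof:** First, consider the error. By Assumption 3, $\mathrm{diam}\,\mathcal S_k=O(\sigma L^2)$ after any $\nu$ consecutive transmissions, in particular at $k=k_0$. Within an epoch,
$$\mathrm{diam}\,\mathcal S_{k+1}\le\mathrm{diam}\,\mathcal S^-_{k+1}\le\mathrm{Lip}(f)\,\mathrm{diam}\,\mathcal S_k+2\sigma L^2.\tag{14}$$
If one of the last $\nu$ slots was silent, the diameter at that slot was at most $\delta/K_1$. Hence $\mathrm{diam}\,\mathcal S_k\le\delta/2$ at all times when $K_1$ is large.

Let $Z$ be the largest of $\|w_s\|$ and $\|v_s\|$ over the epoch and its $\nu$ initial samples. If $Z\le L^2$, the true path is consistent and the error is at most $\delta/2$. In every case, Assumption 3 and Lipschitz continuity bound the error by $e^{O(L^2)}\sigma(L^2+Z)$. Since $\Pr(Z>L^2)\le e^{-c_0L^4}$ for some $c_0>0$, the event $Z>L^2$ contributes $o(\sigma^2)$ to the mean square error. Thus $\mathcal E\le\delta^2$.

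Next, suppose that $[k-WL,k]$ lies in one epoch, that $Z\le L^2$, and that the trajectory is $\eta$-regular there. We claim that (6) cannot fire prematurely at $k$.

Let $x'$ be a path counted in $\mathcal S_k^-$, and put $e=x'-x$. Its initial segments are consistent, so $\|e_s\|\le\delta/2$ for $s<k$. In case (i) for the last $q$ transmissions, Taylor's formula gives
$$\|\mathcal Le\|_\omega\le\frac{2\sigma L^2}{\min_s\omega_s}+O(\delta)\|e\|_\omega .$$
For small $\eta$ one has $B\delta\to0$, so Lemma 2 absorbs the last term. If a transmission at $k$ would be premature, (11) yields
$$\|e_k\|\le4B\sigma L^2e^{(1-\epsilon)L}=o(\delta).$$
Thus $\mathrm{diam}\,\mathcal S_k^-=o(\delta)$, which proves the claim.

It remains to control the exceptional windows. By (14), there is a constant $c_1>0$ such that (6) does not fire for $c_1L$ slots after $\nu$ consecutive transmissions. So every block of $\lfloor c_1L\rfloor$ slots contains at most $W$ firings.

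Partition time into such blocks. By Assumption 2, the conditions of the claim hold throughout all but an expected fraction $o(1)$ of them. Premature firings therefore have rate $o(1/L)$. Forced transmissions have rate at most $\nu r/W+\nu/L^2$. Substituting into (10),
$$(1-\nu/W)Lr\le q/W+\Lambda/(1-\epsilon)+o(1).$$
Let $\epsilon\to0$ to obtain the stated bound. Letting $W\to\infty$ and using Theorem 1 gives (13). $\square$

### C. General Position Is Typical

The second part of the next theorem uses the perturbation method of [16].

**Theorem 4:**

1. Assumption 2 holds for Lebesgue-almost every pair $(A,C)$ with spectral radius above one.
2. Let the state space be $\mathbb T^n$ and let Assumption 1 hold. For almost every $\mathbb R^m$-valued trigonometric polynomial $\theta$ of degree at most $q$, the output $c+\theta$ satisfies Assumption 2 along $\sigma=2^{-j}$.

**Proof:** 1) We may assume that $A$ has distinct nonzero eigenvalues. Let the columns of $V$ be its real eigenvectors and the real and imaginary parts of its complex eigenvectors, ordered by decreasing modulus of the eigenvalue. Count time from the start of the window. Then $T_s=A^sV\Theta^{-s}$ and its inverse are bounded, and
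$$\Delta\cdot\exp\Big\{\sum_h\lambda_{o+h}t_{j(h)}\Big\}=\mathrm{Det}\big[(CA^{t_{j(h)}}V)_{l(h),\,o+h'}\big].\tag{15}$$

Express the columns through the complex eigenvectors and expand. The result is a sum of boundedly many monomials in the eigenvalues and in the entries of $C$ times the eigenvectors. Their coefficients have moduli bounded above and below. They are distinct, since a monomial records which output component and which time were assigned to each eigenvector. On compact sets where no variable vanishes, one monomial has modulus comparable to the exponential in (15).

Use the logarithms of the moduli and the arguments of these variables as coordinates. For times in $[0,N]$, (15) becomes an exponential sum with distinct Gaussian-integer frequency vectors of size $O(N)$. Some integer direction of bounded length separates these vectors. Along each line in that direction, the sum is $g(t)=\sum_{i=1}^dc_ie^{\kappa_it}$, with $d$ bounded and with distinct Gaussian integers $\kappa_i=O(N)$. The case $d=1$ is trivial, so let $d\ge2$.

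Let $J$ be an interval whose length is a small constant times $1/N$. Evaluating $g$ at $d$ equally spaced points of $J$ and inverting a Vandermonde matrix shows that every term is $O(N^{d-1}\sup_J|g|)$ on $J$. The Turán–Nazarov inequality [17] states that, for measurable $J'\subset J$ and an absolute constant $C_0$,
$$\sup_J|g|\le e^{|J|\max_i|\mathrm{Re}\,\kappa_i|}\,(C_0|J|/|J'|)^{d-1}\sup_{J'}|g|.$$
Hence $|\Delta|\le e^{-\sqrt N}$ only on a fraction $O(Ne^{-\sqrt N/(d-1)})$ of $J$.

There are $O(N^n)$ choices of times. By Fubini's theorem and the Borel–Cantelli lemma, almost every parameter satisfies $|\Delta|>e^{-\sqrt N}$ for all these choices and all large $N$. Together with the normalized eigenvectors, the parameters are local coordinates for $(A,C)$. Taking $N=\lceil WL\rceil$ proves the first part.

2) First, we show that for each $0<\epsilon<1$, whp the points of a window of length $WL$ are pairwise at least $e^{-\epsilon L}$ apart. We may assume $\|w_s\|\le L$ on a larger window of length $O(L)$. If $\|x_s-x_{s+d}\|\le e^{-\epsilon L}$, then
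$$\|x_{s+j}-x_{s+j+d}\|\le(\mathrm{Lip}(f)+2)^je^{-\epsilon L}.$$
Put $c_2=\epsilon/(4\ln(\mathrm{Lip}(f)+2))$. If $d<c_2L$, add these inequalities over multiples $j$ of $d$ below $c_2L$. In either case we obtain times $s<k$ with $k-s\ge c_2L$ and $\|x_k-x_s\|\le e^{-\epsilon L/2}$.

For each such pair, apply Lemma 3 with $b=0$, choosing $a$ so that $e^{-\epsilon L/4-\lambda_1}\le\ell\le e^{-\epsilon L/4}$. Either $s<a$, or $\omega_s/\omega_k\le e^{-\lambda_1c_2L}\le B^{-2}$ for small $\eta$. So (8) applies to $\xi=x_s$. The union over pairs has probability at most $\Pr(G^c)+O(L^2)B^2e^{-\epsilon L/4}=o(1)$.

Now fix a target $\eta>0$ and put $\epsilon=\eta/(2n(2q+1))$, where we may assume $\eta<1$. Consider a path that is $\epsilon$-tempered and $e^{-\epsilon L}$-separated. Its matrices $T_s$ do not depend on $\theta$, so each $\Delta$ is a polynomial in $\theta$ of degree at most $n$.

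Let $\chi(x)=\sum_i(1-\cos2\pi x_i)$. The trigonometric polynomial
$$\frac{\sin2\pi(x-x_{t_j})_i}{2\pi}\prod_{j'\ne j}\frac{\chi(x-x_{t_{j'}})}{\chi(x_{t_j}-x_{t_{j'}})}$$
has degree at most $q$ and coefficients $O(e^{2q\epsilon L})$. Its gradient is the $i$-th unit vector at $x_{t_j}$ and is zero at the other sample points. Hence some $\theta^*$ of norm $O(e^{(2q+1)\epsilon L})$ turns the matrix in (3) into the identity.

It follows that the supremum of $|\Delta|$ on any fixed ball is at least a constant times $e^{-\eta L/2}$. The Remez inequality [18] says that a polynomial of degree at most $n$ is below $t$ times its supremum only on an $O(t^{1/n})$ fraction of the ball. Thus the path fails to be $\eta$-regular for at most a fraction $O(L^ne^{-\eta L/(2n)})$ of the $\theta$ in the ball.

For each $\sigma$, the chain on $\mathbb T^n$ has a positive continuous transition density. It therefore converges in total variation to its stationary law. Integrate the last bound against the stationary path law and sum over $\sigma=2^{-j}$. The sum is finite. So, for almost every $\theta$, the probability of a tempered and separated path that is not regular tends to zero. Lemma 1, the separation estimate, and a countable choice of $(W,\eta)$ finish the proof. $\square$

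## IV. Examples

### A. Third-Order Linear Systems

Let $n=3$, $m=2$ and $\lambda_1>\lambda_2>\lambda_3>0$. For almost every such system, Theorems 2 and 4 give $Lr^*\to\lambda_1+\lambda_3$. For exponents near $(0.3,0.2,0.1)$ this is about $0.4$, while $\lambda_1$ and $\mathcal H/2$ are both about $0.3$.

Now take the special pair
$$A=\Theta,\qquad C=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix}.$$
It splits into two single-output systems. For each of them the determinants (3) equal $1$ or $1-e^{-(\lambda_2-\lambda_3)(t_1-t_2)}$, so Lemma 2 applies to each separately. Periodic sampling with gap $\lfloor(1-\epsilon)L/\max\{\lambda_1,\lambda_2+\lambda_3\}\rfloor$ then meets the accuracy target. Since $\max\{\lambda_1,\lambda_2+\lambda_3\}<\lambda_1+\lambda_3$, Assumption 2 cannot be omitted from Theorem 1.

### B. Expanding Circle Maps

Let $f$ be a smooth circle map of degree two with $f'>1$ and with $f(x)=e^{\lambda_0}x$ near $0$. The number $\lambda_0$ can be arbitrarily large. Let $c(x)=(\cos2\pi x,\sin2\pi x)$ and $\alpha>1/2$.

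The transfer operator of $f$ and convolution with the noise both preserve the densities whose logarithm has a suitable fixed Lipschitz constant. So the stationary densities are uniformly bounded above and below. They converge to the unique invariant density of $f$, which is ergodic and whose exponent equals its entropy [19]. Hence Remark 1 gives Assumption 1 with $\lambda_1\le\ln2$.

Whp, $|\sin2\pi x_t|\ge e^{-\eta L/2}$ throughout a window, which with Lemma 1 gives Assumption 2. Assumption 3 holds with $\nu=1$. By Theorem 3, $Lr^*\to\lambda_1\le\ln2$.

Consider instead a schedule that is independent of the plant and has $\mathcal E\le\delta^2$. Put $d=\lceil(2+\epsilon)L/\lambda_0\rceil$, with $\epsilon$ so small that $\sigma e^{\lambda_0d}\to0$. Suppose that $k$ is late and that there is no sample in $(k-d,k]$.

With probability of order $e^{-\lambda_0d}$, the state $x_{k-d}$ is within a small constant times $e^{-\lambda_0d}$ of $0$. The path then stays in the linear zone with probability $1-o(1)$, and the fresh noise spreads $x_k$ over a length of order $\sigma e^{\lambda_0d}$. So the mean square error at $k$ is at least a constant times $\sigma^2e^{\lambda_0d}\ge\delta^2e^{\epsilon L}$.

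Such times therefore have frequency $O(e^{-\epsilon L})$, which forces $rd\ge1-o(1)$. Thus $\liminf Lr\ge\lambda_0/2$. The ratio to the posterior-based optimum is asymptotically at least $\lambda_0/(2\ln2)$, which is unbounded over this family.

## V. Conclusion

For observable systems in general position, the least rate of raw measurements in the small-noise limit is set by every $m$-th positive Lyapunov exponent. The constant equals the entropy for a single output, and equals $\lambda_1$ when there are at least as many outputs as unstable modes. Posterior-based triggering attains it, and no causal use of silence or timing lowers it.

The result is first order in $L$ and concerns accuracies $\sigma^\alpha$. For linear systems, periodic sampling attains the same constant by Lemma 2, so differences between triggers appear only at lower order. Structured outputs that violate Assumption 2, and a computationally efficient form of the spread trigger, remain open.

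## Appendix

### A. Proof of Lemma 1

Count time from the start of the window. Let $N=\lfloor WL\rfloor$, $\Phi_s=\Phi_{s,0}$, and let $\Phi_N=U\Sigma V^T$ be a singular value decomposition. Define
$$d(G,H)=\Big(\sum_i\ln^2s_i(GH^{-1})\Big)^{1/2}.$$
This is half the Riemannian distance between $G^TG$ and $H^TH$, and the space of positive definite matrices has nonpositive curvature. The geodesic from $I$ to $\Phi_N$ is represented by $\Sigma^tV^T$, $0\le t\le1$. The comparison inequality therefore gives
$$d(\Phi_s,\Sigma^tV^T)^2\le(1-t)d(\Phi_s,I)^2+t\,d(\Phi_s,\Phi_N)^2-t(1-t)d(I,\Phi_N)^2 .$$

Apply Assumption 1 at a fine finite grid of times, and use the bounds on $Df$ and its inverse in between. With $\lambda=(\lambda_1,\dots,\lambda_n)$, whp and uniformly in $s$,
$$d(\Phi_s,I)=s\|\lambda\|+o(L),\qquad d(\Phi_s,\Phi_N)=(N-s)\|\lambda\|+o(L).$$
For $t=s/N$ the right side of the comparison inequality is then $o(L^2)$. Also $d(\Sigma^{s/N}V^T,\Theta^sV^T)=o(L)$. Thus all singular values of $T_s=\Phi_sV\Theta^{-s}$ are $e^{o(L)}$, and these matrices satisfy (2). $\square$

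### B. Proof of Lemma 2

Put $(o,p)=(0,n)$ in case (i) and $(o,p)=(1,bm)$ in case (ii). Assign an *anchor time* $a_i$ to each mode $i$:

- mode $o+h$, for $1\le h\le p$, is anchored at $t_{j(h)}$;
- in case (ii), mode $1$ is anchored at $k$, and the modes $i>bm+1$ are anchored at $a$.

A mode anchored at $t_j$ by the first rule satisfies $(j-1)m+1\le i\le jm+1$. It follows from (7) that, for every mode,
$$\lambda_i\ge\mu_s\quad(s<a_i),\qquad \lambda_i\le\mu_s\quad(s\ge a_i).\tag{16}$$

Let $y_s=T_s^{-1}e_s/\omega_s$ and $X=\|\mathcal Le\|_\omega$. By (2),
$$|y^i_{s+1}-e^{\lambda_i-\mu_s}y^i_s|\le e^{\eta L}X.$$
Solve this recursion forward and backward from $a_i$. By (16), every multiplier used is at most one. Hence
$$y^i_s=\phi_i(s)\,y^i_{a_i}+O(Le^{\eta L}X),\qquad \phi_i(s)=e^{\lambda_i(s-a_i)}\frac{\omega_{a_i}}{\omega_s}\le1.\tag{17}$$

The anchor values covered by the second rule are items of $\mathcal Le$, so they are at most $X$ in modulus. Collect the other anchor values in $\psi\in\mathbb R^p$. Substituting (17) into the $p$ output entries gives $H\psi=O(Le^{2\eta L}X)$, where
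$$H_{hh'}=(M_{t_{j(h)}})_{l(h),\,o+h'}\;\phi_{o+h'}(t_{j(h)}).$$

The entries of $H$ are $O(e^{\eta L})$. Moreover, $H$ is diagonally similar to the matrix in (3), so $|\mathrm{Det}\,H|\ge e^{-\eta L}$. Cramer's rule gives $\|\psi\|=O(Le^{(n+2)\eta L}X)$. Then (17) and (2) give $\|e\|_\omega=O(Le^{(n+3)\eta L}X)\le BX$. If $b=0$, then $p=0$ and (3) is not used. $\square$

### C. Proof of Lemma 3

Cover the state space by a grid of cubes whose side $\kappa$ is comparable to $e^{-\gamma L/2}$. By averaging over translations, the grid can be placed so that, except with probability $O(1/L)$, every state in the window is at least $\kappa/L^2$ from the faces.

Let $G$ be the event that this holds, that $\|w_s\|\le L$ in the window, and that the path is $\eta$-regular. When only $b=0$ is considered, require only that the path be $\eta$-tempered. By Assumption 2 or Lemma 1, $G$ holds whp.

Condition on $\mathcal U$, $x_{0:a-1}$, $z_{1:a-1}$ and $v_{t_1},\dots,v_{t_b}$. The path $x=(x_a,\dots,x_k)$ then has density $\prod_{s=a}^k\pi(x_s-f(x_{s-1}))$, where $\pi$ is the density of $\sigma w_s$, wrapped in the torus case.

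Call a product of cubes, one for each time in $[a,k]$, a *cell*. It suffices to prove (8) conditionally on each cell that is compatible with $G$. In such a cell fix one regular path (tempered if $b=0$), with its matrices $T_s$ and its map $\mathcal L$. Define coordinates $\Psi(x)=(u,\zeta)$ on the cell by
$$u=(T_k^{-1}x_k)_1,\qquad \zeta=\Big((x_{s+1}-f(x_s))_{a\le s<k},\ (c(x_{t_j}))_{j\le b},\ (T_a^{-1}x_a)_{i>bm+1}\Big),$$
using local lifts on the torus.

In the weighted operator norm, $D\Psi=\mathcal L+O(\kappa)$, and $B\kappa$ is exponentially small in $L$. The cell is convex, so Lemma 2 gives
$$\|x-x'\|_\omega\le2B\|\Psi(x)-\Psi(x')\|_\omega .\tag{18}$$
The dimension is $O(L)$, so also $\mathrm{Det}\,D\Psi=(1+o(1))\,\mathrm{Det}\,\mathcal L$. Thus $\Psi$ is a diffeomorphism onto its image. Given $\zeta$, the density of $u$ is proportional to $\pi(x_a-f(x_{a-1}))$, up to a factor $1+o(1)$.

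Start from a path compatible with $G$, keep $\zeta$ fixed, and move $u$ by at most $\ell'=\ell/(BL^2)$. By (18), $x_s$ moves by at most $2\sigma\omega_s/L^2$. Since $\omega$ is increasing, this is at most $2\ell/L^2<\kappa/L^2$. The path therefore stays in the cell, and the motion extends over the whole range of $u$.

During this motion $x_a$ moves by at most $2\sigma/L^2$. Since $\|w_a\|\le L$, the factor $\pi(x_a-f(x_{a-1}))$ changes by $1+o(1)$. The conditional density of $u$ integrates to one, so it is at most $1/\ell'$ at every path compatible with $G$.

Finally, take two paths in the cell that have the same $\zeta$ and both satisfy $\|x_k-\xi\|\le\rho$. In the first situation of the lemma they have the same $\xi$, so $|u-u'|\le2\rho e^{\eta L}$. In the second, (18) gives
$$|u-u'|\le e^{\eta L}\Big(2\rho+2B\frac{\omega_s}{\omega_k}|u-u'|\Big),$$
so $|u-u'|\le4\rho e^{\eta L}$. In both situations the conditional probability in (8) is at most $4\rho e^{\eta L}/\ell'\le B^2\rho/\ell$. $\square$
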